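# Limits of Minor Component Analysis With Fixed Features for Curve and Surface Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract**—*A high-order linear unit fits a surface from the correlations of a fixed set of features. For hyperplanes this gives the exact total least square fit. We determine how closely such a fit can approach the least sum of squared distances for curved models, in the worst case and with any computation on the feature sums allowed. For spheres fitted to N points in $\mathbb R^n$, $n\ge2$, from the moments up to order $K\ge4$, the best error ratio is $1+(N/n)^{1/3}/K$ up to absolute constants. A closed-form rule attains it for $K=4$, and no finite set of smooth features improves the exponent 1/3. For ellipsoids, moments up to order K give no finite ratio once $N\ge2K+(n+1)^2$. Among linear spaces of polynomials invariant under Euclidean motions, only hyperplanes and spheres admit a finite ratio for every N by continuous one-pass learning with a fixed number of weights.*

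**Keywords**—Minor components, Total least square method, Curve and surface fitting, High-order units, Moment problems, Lower bounds.

## 1. INTRODUCTION

A linear unit with Hebbian learning is governed by the correlation matrix of its inputs (Oja, 1982). Xu, Oja, and Suen (1992) showed that an anti-Hebbian unit extracts the minor component of this matrix, and so finds the Total Least Square (TLS) hyperplane. They extended the method to curves and surfaces by feeding the unit with nonlinear features. The extended unit minimizes distances in the feature space, however, whereas the TLS error is measured in the data space. It is natural to ask how much of the difference can be removed by better features, a higher order, or a better use of the correlations.

Three lines of work bear on this question. First, many fits are computed from the same moments under other normalizations (Kåsa, 1976; Pratt, 1987; Taubin, 1991; Fitzgibbon, Pilu, & Fisher, 1999). Fits of this kind have been analyzed for small or Gaussian noise (Kukush, Markovsky, & Van Huffel, 2004; Al-Sharadqah & Chernov, 2009). Second, with access to the individual points, the TLS sphere can be approximated arbitrarily well in fixed dimension (Har-Peled, 2007). Third, and closest to our subject, Chernov, Lesort, and Simányi (2004) asked when the gradient-weighted algebraic error can be written exactly in terms of finitely many sums over the data. For weights of a separable analytic form, they showed that this is possible for circles and impossible for other nondegenerate conics. Their result does not address approximate fits, or other ways of using the sums.

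In this paper we treat the true geometric error and arbitrary functions of the sums. The main result gives matching upper and lower bounds for spheres, simultaneously in the number of points, the dimension, and the order. We know of no earlier bound of this kind. We then show that no finite guarantee exists for ellipsoids, or for any other invariant linear model beyond hyperplanes and spheres.

Some of the tools are borrowed. Moment matching by duality with polynomial approximation is standard in statistics (Lepski, Nemirovski, & Spokoiny, 1999). Our rounding step uses Markov's moment problem (Krein & Nudelman, 1977). Section 6 combines a dimension argument, used for set functions by Wagstaff et al. (2019), with the streaming device of appending points that expose one forgotten input (e.g., Munteanu et al., 2018).

## 2. FITTING PROBLEMS AND ERROR RATIOS

A data set $A$ consists of $N$ points of $\mathbb R^n$, $n\ge2$, with repetitions allowed. The TLS error of a surface $S$ and the optimal error in a given model are

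$$E(A,S)=\sum_{x\in A}\operatorname{dist}(x,S)^2,\qquad E^*(A)=\inf_S E(A,S).\tag{1}$$

The *ratio* of a fitting method is the least $\Lambda\ge1$ such that its output satisfies $E(A,S)\le\Lambda E^*(A)$ for every set of $N$ points. The ratio is infinite if there is no such $\Lambda$.

A *feature method* returns an arbitrary function of the exact sums

$$\sum_{x\in A}\varphi_1(x),\ \ldots,\ \sum_{x\in A}\varphi_m(x),\tag{2}$$

where the features $\varphi_j$ are fixed in advance. It has *order K* if the features are the monomials of degree at most $K$.

The high-order unit of Xu et al. fits $\sum_j a_jf_j(x)+c_0=0$ by the minor eigenvector of the covariance matrix of the $f_j$. This is a feature method, with features $f_i$ and $f_if_j$. It has order $2k$ when the $f_j$ are polynomials of degree at most $k$. A learning gain that is a fixed function of the input merely changes the features.

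We write $\lambda$ for the error of the best hyperplane. It is the smallest eigenvalue of $\sum(x-\bar x)(x-\bar x)^T$, so hyperplanes have ratio 1 at order 2. The sphere model consists of the zero sets of the nonzero polynomials $\alpha|x|^2+a^Tx+b$. It contains hyperplanes and single points as limiting cases.

The signs $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants only, and $\Gamma$ denotes a sufficiently large absolute constant.

## 3. THE BEST RATIO FOR CIRCLES AND SPHERES

THEOREM 1. *Let $n\ge2$, $K\ge4$, $N\ge1$, and*

$$R=1+\frac1K\Big(\frac Nn\Big)^{1/3}.\tag{3}$$

1. *Every method of order $K$ for fitting spheres has ratio $\gtrsim R$.*
2. *Some method of order $K$ has ratio $\lesssim R$.*

See the Appendix for the proofs of all the numbered statements.

Thus a bounded ratio requires an order proportional to $(N/n)^{1/3}$, and such an order suffices. The data sets used in Part (1) lie exactly on a sphere except for $O(K^3)$ outliers.

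The source of eqn (3) is as follows. The squared distance from the sphere $|x|=r$ is $(|x|^2-r^2)^2$ multiplied by the gain $(|x|+r)^{-2}$. Moments can supply only polynomial gains, and the next lemma says how well these can imitate the correct one. It is used in both parts of the theorem.

LEMMA 1. *Let $k\ge1$, $T>0$, and $\tau=T/k^2$. Let $t_1,\ldots,t_j>T$ with $j<k$. There is a polynomial $w$ of degree at most $2k-2$ such that*

$$w(s)\asymp\frac{\tau}{s+\tau}\qquad\text{for }s\in[0,T]\cup\{t_1,\ldots,t_j\}.\tag{4}$$

If the total error is $e$, at most $k$ points have squared distance above $e/k$ from the sphere. The lemma handles these points individually and gains a further factor $k^2$ on the others. This is why $K^3$ appears alongside $N$.

## 4. A CLOSED-FORM FIT AND A COMPARISON ON CIRCLE FITTING

The method in Part (2) searches through all data sets with the given moments, and we make no claim about its efficiency. For $K=4$ a simple rule is enough.

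1. Find the best hyperplane and its error $\lambda$ by minor component analysis. If $\lambda=0$, return it.
2. Find the center $c$ and radius $r$ that minimize $Z=\sum(|x-c|^2-r^2)^2$. This is the linear least square fit of Kåsa (1976).
3. Put $R_0=1+(N/n)^{1/3}$. Return the sphere if $Z\le R_0\lambda r^2$, and the hyperplane otherwise.

PROPOSITION 1. *This rule has ratio $\lesssim R_0$.*

The usual eigenvector fits do not reach this bound. In the plane, take $M$ copies of each of $(\pm1,0),(0,\pm1)$. Add the four outliers $(\pm L,0),(0,\pm L)$, where $L^4=100M$. By symmetry, each of the following eigenproblems splits into one part for lines through the origin and one for circles centered there. The lines have the value $2M+2L^2\sim2M$. The best circle has the value

- $\sim400M$ for the unit of Xu et al. with inputs $(|x|^2,x_1,x_2)$;
- $\sim100M$ for the fit of Taubin;
- $\min_r\sum(|x|^2-r^2)^2/4r^2\ge9M/4$ for the fit of Pratt, as one sees by treating $r\le2$ and $r\ge2$ separately.

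For large $M$, all three therefore return a line, with error at least $2M$. The unit circle has error at most $40\sqrt M$. Hence their ratios are $\gtrsim\sqrt N$.

## 5. ELLIPSOIDS AND NONPOLYNOMIAL FEATURES

The surface simulations of Xu et al. use the ellipsoids

$$a_1x_1^2+\cdots+a_nx_n^2=1,\qquad a_j>0.\tag{5}$$

For this model there is no counterpart of Theorem 1, even if the method may return any quadric.

THEOREM 2. *Let $N\ge2K+(n+1)^2$ and $\Lambda\ge1$. There are two sets of $N$ points, with the same moments up to order $K$, such that every quadric has on at least one of them more than $\Lambda$ times the optimal error in the model (5).*

The moments up to order $N$ determine every one-dimensional projection of the data, and hence the data. So in fixed dimension, the order needed for any finite ratio is within a constant factor of the order at which the exact TLS fit becomes possible.

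One may hope to do better with sigmoidal, Gaussian, or rational features. The next theorem rules this out.

THEOREM 3. *Let $\varphi_1,\ldots,\varphi_m$ be infinitely differentiable on some nonempty open subset of $\mathbb R^n$. There are $c>0$ and $N_0$, depending on $n$ and on the features, such that for $N\ge N_0$ every method using these features has ratio at least $cN^{1/3}$ for spheres, and infinite ratio for ellipsoids with arbitrary center.*

## 6. OTHER MODELS AND DATA-DEPENDENT GAINS

An *invariant linear model* consists of the zero sets of the nonzero members of a finite-dimensional space $V$ of polynomials. We require that $V$ contain a nonconstant polynomial and be preserved by translations and rotations. Hyperplanes, spheres, and the hypersurfaces of degree at most $d$ are examples.

For these models we can allow more general methods. A *continuous one-pass learner* with $m$ weights reads the points in the order given and updates

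$$\mathbf m(t)=F_t\big(\mathbf m(t-1),x(t)\big)\in\mathbb R^m,\tag{6}$$

where each $F_t$ is continuous and $\mathbf m(0)$ is fixed. It returns an arbitrary function of $\mathbf m(N)$. This covers eqn (2) with continuous features. It also covers Hebbian rules whose gains depend continuously on both the input and the weights.

THEOREM 4. *Let $V$ be an invariant linear model other than the hyperplanes and the spheres. If $N>m+\dim V$, every continuous one-pass learner with $m$ weights has infinite ratio.*

For example, a finite ratio for plane conics requires at least $N-6$ weights.

*Remarks.* (a) These are worst-case results, and they do not conflict with consistency under a specified noise distribution. (b) They do not cover repeated passes with gains that depend on the current weights or on an earlier pass, as in the improved rules simulated by Xu et al.

## 7. CONCLUSIONS

The exact reduction of TLS fitting to a correlation matrix does not carry over from hyperplanes to the other invariant linear models. For spheres, moments up to order $K\ge4$ lose a factor of order $1+(N/n)^{1/3}/K$, and no use of them loses less. For all the remaining models of this kind, a fixed number of continuous feature sums gives no finite guarantee once $N$ is large. The same holds for ellipsoids with smooth features.

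## REFERENCES

Al-Sharadqah, A., & Chernov, N. (2009). Error analysis for circle fitting algorithms. *Electronic Journal of Statistics,* **3,** 886–911.

Chernov, N., Lesort, C., & Simányi, N. (2004). On the complexity of curve fitting algorithms. *Journal of Complexity,* **20,** 484–492.

Fitzgibbon, A., Pilu, M., & Fisher, R. B. (1999). Direct least square fitting of ellipses. *IEEE Transactions on Pattern Analysis and Machine Intelligence,* **21,** 476–480.

Har-Peled, S. (2007). How to get close to the median shape. *Computational Geometry,* **36,** 39–51.

Kåsa, I. (1976). A circle fitting procedure and its error analysis. *IEEE Transactions on Instrumentation and Measurement,* **25,** 8–14.

Krein, M. G., & Nudelman, A. A. (1977). *The Markov moment problem and extremal problems.* Providence, RI: American Mathematical Society.

Kukush, A., Markovsky, I., & Van Huffel, S. (2004). Consistent estimation in an implicit quadratic measurement error model. *Computational Statistics & Data Analysis,* **47,** 123–147.

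Lepski, O., Nemirovski, A., & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields,* **113,** 221–253.

Munteanu, A., Schwiegelshohn, C., Sohler, C., & Woodruff, D. P. (2018). On coresets for logistic regression. arXiv:1805.08571.

Oja, E. (1982). A simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology,* **15,** 267–273.

Pratt, V. (1987). Direct least-squares fitting of algebraic surfaces. *Computer Graphics,* **21,** 145–152.

Taubin, G. (1991). Estimation of planar curves, surfaces, and nonplanar space curves defined by implicit equations with applications to edge and range image segmentation. *IEEE Transactions on Pattern Analysis and Machine Intelligence,* **13,** 1115–1138.

Wagstaff, E., Fuchs, F., Engelcke, M., Posner, I., & Osborne, M. (2019). On the limitations of representing functions on sets. *Proceedings of the 36th International Conference on Machine Learning.*

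Xu, L., Oja, E., & Suen, C. Y. (1992). Modified Hebbian learning for curve and surface fitting. *Neural Networks,* **5,** 441–457.

## APPENDIX

### 1. The Proof of Lemma 1

Let $F$ be the Fejér polynomial of degree $k-1$, defined by $F(z)=\sin^2k\theta/(k^2\sin^2\theta)$ for $z=\sin^2\theta$, $0\le\theta\le\pi/2$. Then $0\le F\le1$ and

$$1-F(z)=\frac2{k^2}\sum_{|i|<k}(k-|i|)\sin^2i\theta\le k^2z.$$

For $k\ge2$ we also have $1-F(z)\gtrsim\min(1,k^2z)$. If $k\theta\le\pi/2$, this follows from $\sin^2i\theta\ge(2/\pi)^2i^2z$. Otherwise $F\le(k\sin(\pi/2k))^{-2}\le1/2$.

Put

$$H(s)=F(s/T)\,(1-s/T)\prod_{i\le j}(1-s/t_i).$$

On $[0,T]$ every factor lies in $[0,1]$, so

$$\max\{1-F(s/T),\,s/T\}\le1-H(s)\le\min\{1,\,(k^2+k)s/T\}.$$

Hence $1-H(s)\asymp\min(1,s/\tau)$ on $[0,T]$. The same holds at each $t_i$, where $H$ vanishes. Since $H(0)=1$, the function $w(s)=\tau(1-H(s))/s$ is a polynomial of degree at most $2k-2$, and it satisfies eqn (4). QED.

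### 2. The Proof of Part (1) of Theorem 1

Put $M=\lfloor N/4n\rfloor$, $\rho=M^{1/3}$, and $\tau=\rho^2/K^2$. If $\rho<\Gamma K$, then $R\lesssim1$ and there is nothing to prove. Assume $\rho\ge\Gamma K$.

*Two incompatible spheres.* Let $\mathbf e_j$ be the coordinate vectors. Let $A_0$ contain $M$ copies of $-3\mathbf e_1$ and $3M$ copies of $\mathbf e_1$, and let $B_0$ contain $3M$ copies of $-\mathbf e_1$ and $M$ copies of $3\mathbf e_1$. Add to both sets $M$ copies of each point $\pm\sqrt3\,\mathbf e_j$, $j\ge2$. Then $A_0$ and $B_0$ lie on the spheres of radius 2 about $-\mathbf e_1$ and $\mathbf e_1$, respectively. We claim that every $S$ in the model satisfies

$$E(A_0,S)+E(B_0,S)\gtrsim M.\tag{A1}$$

Suppose that the squared distances from the $2n+2$ distinct points to $S$ have sum $\epsilon\le1$. Then $S$ is a hyperplane or has radius at least 2. Write its equation as $f=\alpha|x|^2+a^Tx+b=0$ with $|a|^2-4\alpha b=1$. At each of the points, $|f|\le2\operatorname{dist}(x,S)$.

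The four points on the first axis give $|\alpha|,|b|\lesssim\sqrt\epsilon$. Differences between opposite points give $|a|^2\lesssim\epsilon$. Hence $1\lesssim\epsilon$, which proves eqn (A1).

*Matching the moments with real weights.* For univariate polynomials $Q$ of degree at most $K$, define

$$\mathcal L(Q)=M\,[Q(3)-3Q(1)+3Q(-1)-Q(-3)].$$

The bracket is a third difference, so $|\mathcal L(Q)|\le8M\max_{[-3,3]}|Q'''|$.

Take $w$ from Lemma 1 with $k=K$ and $T=\rho^2$, and let $v(y)=w(y^2)$. Suppose that $|Q(y)|\le1+y^2/\tau$ on $[-\rho,\rho]$. Then $v$ and $Qv$ are $\lesssim1$ in absolute value there and have degree at most $5K$. By Bernstein's inequality, their derivatives of order $j\le3$ are $\lesssim(K/\rho)^j$ in absolute value on $[-\rho/2,\rho/2]$.

On $[-3,3]$ we have $v\gtrsim1$. Differentiating $Q=(Qv)/v$ therefore gives $|Q'''|\lesssim(K/\rho)^3$ there. By homogeneity,

$$|\mathcal L(Q)|\lesssim K^3\max_{|y|\le\rho}\frac{|Q(y)|}{1+y^2/\tau}.$$

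By duality and Carathéodory's theorem, there are at most $K+2$ points $y_l\in[-\rho,\rho]$ and real weights $\omega_l$ such that

$$\mathcal L(Q)=\sum_l\omega_lQ(y_l),\qquad\sum_l|\omega_l|(1+y_l^2/\tau)\lesssim K^3.\tag{A2}$$

*Replacing the weights by data points.* Since $\mathcal L(1)=0$, the step function $\xi(t)=\sum_{y_l>t}\omega_l$ vanishes outside $[-\rho,\rho]$, and $\mathcal L(Q)=\int Q'\xi$.

Consider the compact convex set of vectors $(\int t^ig)_{0\le i\le K}$, where $g:[-\rho,\rho]\to[0,1]$ is measurable. Fix the coordinates $i<K$ at their values for $g=\xi-\lfloor\xi\rfloor$, and maximize the last one. The resulting vector is a boundary point. So the corresponding $g$ maximizes $\int pg$ for some nonzero polynomial $p$ of degree at most $K$. Thus $g$ is the indicator of $\{p>0\}\cap[-\rho,\rho]$ and has at most $K+2$ jumps.

The function $\tilde\xi=\lfloor\xi\rfloor+g$ is integer-valued and still satisfies $\mathcal L(Q)=\int Q'\tilde\xi$. Let $Y_A$ and $Y_B$ list the positions of its downward and upward jumps, with multiplicity. These lists have equal sizes, and integration by parts gives

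$$\sum_{Y_A}Q-\sum_{Y_B}Q=\mathcal L(Q).\tag{A3}$$

The jump of $\lfloor\xi\rfloor$ at $y_l$ has size at most $|\omega_l|+1$, and $1+y^2/\tau\le2K^2$ on $[-\rho,\rho]$. So eqn (A2) yields

$$\sum_{y\in Y_A\cup Y_B}(1+y^2/\tau)\lesssim K^3.\tag{A4}$$

In particular $|Y_A|\le M$ when $\Gamma$ is large.

*Conclusion.* Place $Y_A$ and $Y_B$ on the first axis and add them to $A_0$ and $B_0$, respectively. Each set now has at most $(2n+3)M\le N$ points. Complete both to $N$ points with copies of $\sqrt3\,\mathbf e_2$, and call the results $A$ and $B$.

By eqn (A3), $A$ and $B$ have the same moments up to order $K$, so they receive the same fit. By eqn (A1), this fit has error $\gtrsim M$ on one of them. By eqn (A4),

$$E^*(A)+E^*(B)\le\sum_{Y_A\cup Y_B}(|y|+1)^2\lesssim\tau K^3=KM^{2/3}.$$

The ratio is therefore $\gtrsim M^{1/3}/K\gtrsim R$. QED.

### 3. The Proof of Part (2) of Theorem 1

*The method.* Among all sets $A$ of $N$ points with the given moments, and all $S$ in the model, choose a pair that minimizes $e=E(A,S)$. The minimum exists by compactness, because the second moments bound the data and limiting spheres are admitted. Return the best hyperplane if $\lambda\le2Re$, and return $S$ otherwise.

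Let $B$ be the actual data. Since $e\le E^*(B)$, the first case gives ratio at most $2R$. Assume from now on that $\lambda>2Re$. Then $S$ is neither a hyperplane nor a point. Take its center as the origin and let $r$ be its radius. From $n\lambda\le\sum_A|x|^2\le2Nr^2+2e$ we get

$$r^2\ge n\lambda/4N.\tag{A5}$$

Let $S'$ be any sphere, with center $c'$ and radius $r'>0$, and put $E=E(B,S')\ge e$. Such spheres approximate the limiting ones, so it suffices to prove $E(B,S)\lesssim RE$.

*Pointwise estimates.* Let $d(x)$ and $d'(x)$ be the distances to $S$ and $S'$, and put

$$P=|x|^2-r^2,\quad P'=|x-c'|^2-r'^2,\quad\ell=P-P',\quad u=r+r'+|c'|.$$

The function $\ell$ is affine, and

$$|P|=d\,(|x|+r)\ge d^2,\qquad|P'|\le d'(|x|+u),\qquad|\ell|\lesssim u(|x|+u).$$

Moreover $(|x|+u)|\ell|\lesssim u(|\ell|+|P|)$. This is immediate when $d\le u$, and when $d>u$ the left side is $\lesssim ud^2$. It follows that

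$$|P\ell|\lesssim ud\,(|\ell|+|P|),\qquad|P'\ell|\lesssim ud'(|\ell|+|P|).\tag{A6}$$

From $|P|\le|P'|+|\ell|$ we also obtain

$$d\le\frac ur\,d'+\frac{|\ell|}{|x|+r}.\tag{A7}$$

*The polynomial gain.* Let $k=\lfloor K/4\rfloor$. Let $T$ be the larger of $k^2r^2$ and the $k$-th largest value of $|x|^2$ in the combined list $A\cup B$, the latter being zero if the list is shorter. Put $\tau=T/k^2\ge r^2$. Lemma 1 gives a polynomial $w=w(|x|^2)$, of degree at most $4k-4$ in $x$, such that on $A\cup B$

$$w\asymp\frac\tau{|x|^2+\tau},\qquad\text{and hence}\qquad\frac{r^2}{(|x|+r)^2}\lesssim w\lesssim1.\tag{A8}$$

For polynomials $f,g$ of degree at most two, the sum $\langle f,g\rangle=\sum wfg$ has the same value on $A$ and on $B$. Write $\|f\|^2=\langle f,f\rangle$ and $Z=\|P\|^2$. Summing over $A$ gives $Z\lesssim\tau e$.

If $\tau>4r^2$, then $k$ points of $A\cup B$ have $|x|^2\ge T$, and each of them has $wP^2\gtrsim\tau T$. In that case $k\tau T\lesssim Z$, so $\tau\lesssim e/k^3$. In either case, eqn (A5) gives

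$$\frac\tau{r^2}\lesssim1+\frac e\lambda\cdot\frac N{nK^3}\lesssim R^2.$$

Consequently,

$$Z/r^2\lesssim R^2e\le\min(R^2E,\ R\lambda).\tag{A9}$$

*Comparing the spheres.* We have $\|\ell\|^2=\langle P,\ell\rangle-\langle P',\ell\rangle$. Evaluate the first term on $A$ and the second on $B$. Then eqn (A6) and the Cauchy-Schwarz inequality give $\|\ell\|^2\lesssim u\sqrt E\,(\|\ell\|+\sqrt Z)$. Hence

$$\|\ell\|^2\lesssim u^2E+u\sqrt{EZ}.\tag{A10}$$

By the formula for $|P|$ and eqns (A7), (A8), and (A10),

$$E(B,S)\lesssim r^{-2}\min\big(Z,\ u^2E+u\sqrt{EZ}\big).\tag{A11}$$

To bound $u$, we show that

$$\lambda\lesssim E+\|\ell\|^2/u^2\qquad\text{if }u\ge10r.\tag{A12}$$

Note that $\ell(x)=2c'^Tx+\ell(0)$, where $\ell(0)=r'^2-|c'|^2-r^2$. There are two cases.

- Suppose $|\ell(0)|\le8r|c'|$. Then $r'\le|c'|+4r$, so $|c'|\ge u/4$. Let $\Pi$ be the hyperplane $\ell=0$. It passes within $4r$ of the origin.
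- Suppose $|\ell(0)|>8r|c'|$. Then $|\ell(0)|\ge2ru$. This is clear if $|c'|\ge u/4$, and otherwise $r'\ge0.65u$ gives $\ell(0)\ge0.35u^2$. Thus $|\ell(x)|\ge|\ell(0)|/2\ge ru$ for $|x|\le2r$. Let $\Pi$ be any hyperplane through the origin.

In both cases $\operatorname{dist}(x,\Pi)\le2|\ell(x)|/u$ for $|x|\le2r$, where $w\gtrsim1$. For $|x|>2r$ we have $\operatorname{dist}(x,\Pi)\le6d(x)$. Summing the squares over $A$ proves eqn (A12).

*Conclusion.* If $E\ge\lambda/\Gamma$, eqns (A11) and (A9) give $E(B,S)\lesssim R\lambda\lesssim RE$. If $E<\lambda/\Gamma$, eqns (A10) and (A12) give

$$u\lesssim r+\sqrt{EZ}/\lambda.\tag{A13}$$

Substituting this into eqn (A11) and using eqn (A9), we obtain

$$E(B,S)\lesssim E+\frac{\sqrt{EZ}}r+\frac{EZ}{\lambda r^2}\lesssim RE.$$

QED.

### 4. The Proof of Proposition 1

Assume $\lambda>0$. Let $B$ be the data and $S$ the sphere found in step 2, with its center taken as the origin. Use the notation of the preceding proof, with $w=1$ and $R=R_0$.

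The normal equations say that $P$ is orthogonal on $B$ to all affine functions. In particular,

$$Nr^2=\sum_B|x|^2\ge n\lambda,\qquad|\bar x|\le r,\qquad\langle P,\ell\rangle=0.$$

So eqns (A10) and (A11) hold as before.

Equation (A12) also holds. If $|c'|\ge u/4$, then $\lambda\le\|\ell\|^2/4|c'|^2\le4\|\ell\|^2/u^2$. Otherwise $\ell(\bar x)\ge0.3u^2$, so $\|\ell\|^2\ge N\ell(\bar x)^2\ge u^2\lambda$.

If $E\ge\lambda/\Gamma$, either output has error at most $R\lambda\lesssim RE$, because $E(B,S)\le Z/r^2$. Let $E<\lambda/\Gamma$, so that eqn (A13) holds. The minimality of $Z$ and the bound $|P'|\le d'(2r'+d')$ give

$$Z\le\|P'\|^2\lesssim u^2E+E^2\lesssim r^2E+E^2+(E/\lambda)^2Z.$$

For large $\Gamma$ the last term can be absorbed. Since $r^2\ge\lambda/R^3$, we get

$$Z/r^2\lesssim E+R^3E^2/\lambda.\tag{A14}$$

If the hyperplane is returned, then $R\lambda<Z/r^2$, and eqn (A14) implies $\lambda\lesssim RE$. If the sphere is returned, then $Z/r^2\le R\lambda$. Taking the geometric mean of this bound and the last term of eqn (A14) gives $Z/r^2\lesssim R^2E$. Both bounds on $Z/r^2$ in eqn (A9) therefore hold, and the proof ends as before. QED.

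### 5. The Proof of Theorem 2

Let $G$ be the vertex set of a regular $(K+1)$-gon on the unit circle of the first coordinate plane, with one vertex at $\mathbf e_1$. Let $G'$ be its rotation by $\pi/(2K+2)$. Then $G$ and $G'$ have equal moments up to order $K$, and $G'$ avoids $\pm\mathbf e_1$.

Choose a set $Y$ of $n(n+3)/2$ points on the unit sphere, avoiding $\pm\mathbf e_1$, such that the only quadratic polynomials vanishing on $Y$ are the multiples of $|z|^2-1$. Repeat one of these points until $|Y|=N-2K-2$. For small $\eta>0$ put $t=1+\eta^2$ and $D=\operatorname{diag}(1,\eta,\ldots,\eta)$, and let

$$A=D(G\cup tG'\cup Y),\qquad B=D(G'\cup tG\cup Y).$$

These sets have equal moments up to order $K$. Below we write $x=Dz$, and the constants in $O(\cdot)$ are independent of $\eta$.

Every point of $A$ lies within $O(\eta^3)$ of the ellipsoid $|z|=1$, since it can be moved onto it by changing $z_2,\ldots,z_n$ by $O(\eta^2)$. Likewise every point of $B$ lies within $O(\eta^3)$ of the ellipsoid $|z|=t$. Both optimal errors are therefore $O(\eta^6)$.

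Suppose that for arbitrarily small $\eta$ some quadric has error $O(\eta^6)$ on both sets. Write it as $g(z)=0$, with a coefficient vector of unit length. It has a zero within $O(\eta^2)$ of each point of $Y$ in the $z$ coordinates, so $g=O(\eta^2)$ on $Y$. Hence

$$g=\kappa(|z|^2-1)+h,$$

where $h$ has coefficients $O(\eta^2)$ and $|\kappa|$ is bounded away from zero.

The quadric also has zeros $z'$ and $z''$ near $\mathbf e_1$ and $t\mathbf e_1$. They differ from these points by $O(\eta^3)$ in the first coordinate and by $O(\eta^2)$ in the others. Thus $h(z'')-h(z')=O(\eta^4)$, and

$$0=g(z'')-g(z')=2\kappa\eta^2+O(\eta^3).$$

This is impossible for small $\eta$. QED.

### 6. The Proof of Theorem 3

We first show that near a suitable point the features behave like polynomials. Put $\Phi=(1,\varphi_1,\ldots,\varphi_m)$. For $x$ in the given open set, let $W_k(x)$ be the space of vectors $a$ with $a^T\partial^\beta\Phi(x)=0$ for all $|\beta|\le k$.

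Choose $x_0$ and $k$ to minimize $\dim W_k(x_0)$. By semicontinuity of rank, on a ball about $x_0$ the spaces $W_k(x)$ and $W_{k+1}(x)$ coincide and have constant dimension. If $a(x)$ is a smooth section of $W_k(x)$, differentiating its defining equations shows that $\partial_ia(x)\in W_k(x)$. So $W_k(x)$ is constant on the ball. Hence a combination of the features with zero $k$-jet at $x_0$ vanishes on the whole ball.

On this ball, the span of $\Phi$ therefore has a basis $1,\psi_1,\ldots,\psi_j$, with $j\le m$, in which the lowest Taylor terms $p_i$ of the $\psi_i$ at $x_0$ are linearly independent and have degrees $1\le k_i\le k$. The functions

$$\Psi_i(h,z)=h^{-k_i}\psi_i(x_0+hz)$$

extend smoothly to $h=0$, where they equal $p_i(z)$.

Now let $A$ and $B$ have equal sizes and equal moments up to order $K=\max(k,4)$, and let $\Omega$ be any open ball. No nontrivial combination of the $p_i$ is constant on $\Omega$. So the map $Y\mapsto(\sum_Yp_i)_{i\le j}$ has a surjective derivative at some $Y\in\Omega^m$. By the implicit function theorem, for small $h>0$ there is $Y_h\in\Omega^m$ with

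$$\sum_{z\in A\cup Y}\Psi_i(h,z)=\sum_{z\in B\cup Y_h}\Psi_i(h,z),\qquad i\le j.$$

Thus $x_0+h(A\cup Y)$ and $x_0+h(B\cup Y_h)$ have the same feature sums. Translation and scaling do not change the ratios of errors in either model.

For spheres, take $A$ and $B$ from the proof of Part (1) of Theorem 1, with $N-m$ points, and let $\Omega$ be the unit ball. The optimal errors grow by $O(m)$, and the ratio remains at least $cN^{1/3}$.

For ellipsoids, take $A$ and $B$ from the proof of Theorem 2, with $N-m$ points, and let $\Omega$ be a ball of radius $\eta^3$ about one of their common points. The optimal errors remain $O(\eta^6)$, and the same contradiction follows. QED.

### 7. The Proof of Theorem 4

*The space $V$ contains $x_1x_2$.* By translation invariance, $V$ is closed under differentiation. Together with rotation invariance, this shows that it contains all affine functions.

Suppose that every member of degree two has a multiple of $|x|^2$ as its quadratic part. A member of degree three would have a leading form $f$ with $\partial_if=a_i|x|^2$. Equality of mixed derivatives would give $a_ix_j=a_jx_i$ for $i\ne j$, and hence $f=0$. So $V$ would have no member of degree three or more, and would be the hyperplane or the sphere model.

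Therefore $V$ contains a quadratic form with two distinct eigenvalues. Diagonalize it and subtract its image under a quarter turn in the corresponding plane. This gives a nonzero multiple of $x_1^2-x_2^2$, and a further rotation gives $x_1x_2$.

*A forgotten point.* No continuous map from a nonempty open subset of $\mathbb R^{m+1}$ to $\mathbb R^m$ is injective. So two different increasing sequences $U,U'$ of $m+1$ points on the first axis lead to the same weights. Take a point of $U\setminus U'$ as the origin.

*A rigid surface that is singular at this point.* Let $W$ be the space of polynomials $w$ with $x_1x_2w\in V$. It contains 1. Let its dimension be $j+1$. For points $s_1,\ldots,s_j$, let $w_0(x)$ be the determinant of a basis of $W$ evaluated at $x,s_1,\ldots,s_j$. Generic points $s_i$ have the following properties.

- They lie off the set $x_1x_2=0$.
- The polynomial $w_0$ has no zero in $U'\cup\{0\}$, because evaluation at any one point is a nonzero functional on $W$.
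- We have $\nabla w_0(s_i)\ne0$. Indeed, let $v_1,v_2$ span the members of $W$ vanishing at the other points. Then $\nabla w_0(s_i)$ is a nonzero multiple of $(v_1\nabla v_2-v_2\nabla v_1)(s_i)$. This does not vanish identically, since $v_1/v_2$ is not constant.

Put $f_0=x_1x_2w_0$. Its nonsingular zeros include the $s_i$ and a dense subset of $\{x_1x_2=0\}$. Any member of $V$ that vanishes at all these points is a multiple of $f_0$. Select a set $Y$ of $\dim V-1$ of them with the same property, and repeat one until $|Y|=N-m-2$.

*Two incompatible data sets.* For small $\eta>0$ let $q=(\eta,\eta^3,0,\ldots,0)$ and $\delta=f_0(q)$. Then $\delta/\eta^4\to w_0(0)\ne0$. The sequences $A=(U,Y,q)$ and $B=(U',Y,q)$ receive the same fit $g\in V$, which we normalize to have a unit coefficient vector.

The surface $f_0=0$ shows that $E^*(A)\le\eta^6$. The surface $f_0=\delta$ shows that $E^*(B)=O(\eta^8)$, because the points of $U'\cup Y$ are nonsingular zeros of $f_0$.

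Suppose the ratio is finite. Then $g=O(\eta^4)$ on $Y$. Hence $g=\kappa f_0+h$, where $h$ has coefficients $O(\eta^4)$ and $|\kappa|$ is bounded away from zero. Moreover $g$ has a zero $q'=q+O(\eta^4)$, because $q\in B$, and a zero $p'=O(\eta^3)$, because $0\in A$. At these points

$$f_0(q')=\delta+O(\eta^5),\qquad f_0(p')=O(\eta^6),\qquad h(q')-h(p')=O(\eta^5).$$

It follows that $0=g(q')-g(p')=\kappa\delta+O(\eta^5)$, which is impossible for small $\eta$. QED.
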